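\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bosse}{\textup{\textsf{BOSSE}}}
\newcommand{\meta}{\textup{\textsf{METABOSSE}}}

\title{Non-Stationary Dueling Bandits:\\ A Short Proof of the Optimal Adaptive Borda Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-stationary $K$-armed dueling bandits, a learner compares pairs of arms while the underlying preferences change. \citet{SA24} showed that their algorithm \meta{} has Borda dynamic regret $\tilde O(\sum_i K^{1/3}(\tau_{i+1}-\tau_i)^{2/3})$, where the $\tau_i$ are the unknown significant winner switches. This gives the optimal rate $\tilde O(\tilde L^{1/3}K^{1/3}T^{2/3})$ over $\tilde L$ phases.

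We give a short, self-contained proof of the same bound for the same algorithm. We work with nonnegative gaps, so rounds may be counted more than once and the hierarchy of nested replays need not be analyzed. A deterministic covering inequality handles change detection. The same lemmas also give their Condorcet rates.
\end{abstract}

\section{Introduction}

In $K$-armed \emph{dueling bandits} \citep{Yue12}, the learner picks two arms per round and sees only which of them wins a noisy comparison. Under the \emph{Borda criterion}, an arm is judged by its chance of beating a uniformly random opponent. With fixed preferences, the minimax regret over $T$ rounds is $K^{1/3}T^{2/3}$ up to logarithms \citep{SKM21}.

For changing preferences, \citet{SG22} bounded the Borda dynamic regret given knowledge of the amount of change. \citet{SA24} removed this requirement and reached the optimal rate in terms of \emph{significant} winner switches. Their algorithm interrupts an elimination procedure with randomly scheduled fresh copies of itself, called \emph{replays}, which may be interrupted in turn.

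Their proof, the only one we know of, adapts the analysis of \citet{SK22}. It splits the regret into three terms, classifies replays by their ancestry separately for each arm, and runs a multi-stage argument to show that changes are detected.

\medskip\noindent
{\bf Question \#1.} \emph{Can the Borda bound be proved without tracking how replays are nested?}

\medskip
It can, with no change to the algorithm (Theorem~\ref{thm:borda}). The whole proof is in Appendices~\ref{app:prelim} and~\ref{app:borda}, and it cites no outside result.

\citet{SA24} also bound the Condorcet regret, through a second analysis in which the detection argument is rebuilt for every replay.

\medskip\noindent
{\bf Question \#2.} \emph{Can one set of lemmas serve both criteria?}

\medskip
Again it can: only the final summation changes (Theorem~\ref{thm:cw}). Appendix~\ref{app:related} records which ideas we take from earlier work.

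\subsection{Tabular Summary of Simplifications}

\begin{center}\small
\begin{tabular}{|p{2.7cm}|p{6.3cm}|p{5.6cm}|}
\hline
Step & \citet{SA24} & This work\\
\hline
Regret decomposition & Three terms, one of which relies on a separate stationary analysis & One sum over windows, \eqref{eq:master}\\
\hline
Nested replays & Proper and subproper replays, active intervals for each arm, proof that these form a partition & Count each round at most once per replay length\\
\hline
Change detection & Bad segments, their midpoints, perfect replays, a bad round, a Chernoff bound & Lemma~\ref{lem:cover} and $\prod(1-p)\le e^{-\sum p}$\\
\hline
Randomness & Two good events and several conditional expectations over the schedule & One good event, after which the proof is deterministic\\
\hline
\end{tabular}
\end{center}

\section{Setup -- Dueling Bandits with Changing Preferences}

Let $K,T\ge2$. Matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$ with $P_t(a,a')+P_t(a',a)=1$ are fixed in advance. In round $t$ the learner chooses arms $i_t,j_t$ and observes $O_t\sim\mathrm{Ber}(P_t(i_t,j_t))$. Intervals are sets of consecutive rounds. A set of rounds used as a subscript denotes a sum, as in $\delta_I(a)\doteq\sum_{t\in I}\delta_t(a)$.

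\paragraph{Borda Criterion.}
The score of an arm, its gap, and the dynamic regret are
\[
b_t(a)\doteq\frac1K\sum_{a'}P_t(a,a'),\qquad
\delta_t(a)\doteq\max_{a'}b_t(a')-b_t(a)\in[0,1],\qquad
\mathrm{Reg}^{\rm B}\doteq\sum_{t=1}^T\frac{\delta_t(i_t)+\delta_t(j_t)}2 .
\]

\subsection{Non-Stationarity Measures}

Write $f(n)\doteq K^{1/3}n^{2/3}$. This function is increasing and subadditive.

\begin{definition}[\citealp{SA24}]\label{def:phase}
Arm $a$ has {\bf significant regret} on $[s_1,s_2]$, where $s_1<s_2$, if $\delta_{[s_1,s_2]}(a)\ge f(s_2-s_1)$. Put $\tau_0=1$. Let $\tau_{i+1}$ be the first $t>\tau_i$ such that every arm has significant regret on some subinterval of $[\tau_i,t]$, or $T+1$ if there is no such $t$. The intervals $[\tau_i,\tau_{i+1})$, $0\le i<\tilde L$, which partition $[T]$ are the {\bf phases}.
\end{definition}

We use $Q$ for a phase and $Q(s)$ for the phase containing round $s$. By minimality of $\tau_{i+1}$, each phase has a \emph{safe arm} $a_Q$ with
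\begin{equation}\label{eq:safe}
\delta_I(a_Q)\le 3f(|I|)\qquad\text{for every interval }I\subseteq Q .
\end{equation}
(For $|I|=1$ this is trivial. The factor $3$ is slack that we use in Appendix~\ref{app:cw}.) For an interval $I\subseteq[T]$, put
\[
\Phi(I)\doteq\sum_Q f(|Q\cap I|)\ \ge\ f(|I|).
\]
The \emph{total variation} is $V_T\doteq\sum_{t=2}^T\max_{a,a'}|P_t(a,a')-P_{t-1}(a,a')|$.

\section{Dynamic Regret Upper Bounds}

The eviction rule of \meta{} contains a universal constant $C$, whose value \citet{SA24} leave to the analysis. We fix any $C\ge30$, and $\lesssim$ hides factors that depend only on $C$.

\subsection{Borda Dueling Bandits}

The following is the main theorem of \citet[Section 4.1]{SA24}. They state it with $\tilde O$, and we have not tried to optimize the logarithms.

\begin{theorem}\label{thm:borda}
For every sequence of preference matrices, \meta{} satisfies
\[
\Ex[\mathrm{Reg}^{\rm B}]\ \lesssim\ \log K\,\log^3T\ \sum_{i=0}^{\tilde L-1}K^{1/3}(\tau_{i+1}-\tau_i)^{2/3}.
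\]
\end{theorem}

\begin{corollary}\label{cor:tv}
$\Ex[\mathrm{Reg}^{\rm B}]\le\tilde O\big(\min\{\tilde L^{1/3}K^{1/3}T^{2/3},\ V_T^{1/4}K^{1/4}T^{3/4}+K^{1/3}T^{2/3}\}\big)$.
\end{corollary}

\subsection{Condorcet Dueling Bandits}

The \emph{general identifiability condition} (GIC) asks that in each round one arm $a_t^*$ maximize $P_t(\cdot,w)$ for all $w\in[K]$ at once. This arm is a Condorcet winner. Put
\[
\delta^w_t(a)\doteq P_t(a^*_t,w)-P_t(a,w)\in[0,1],\qquad
\mathrm{Reg}^{\rm C}\doteq\sum_{t=1}^T\frac{P_t(a_t^*,i_t)+P_t(a_t^*,j_t)-1}{2}.
\]
The \emph{approximate winner phases} $[\zeta_i,\zeta_{i+1})$ start at $\zeta_0=1$. The round $\zeta_{i+1}$ is the first $t>\zeta_i$ for which no arm $a$ has $\delta_s^w(a)\le(K^2/(s-\zeta_i))^{1/3}$ for all $s\in(\zeta_i,t]$ and all $w$, or $T+1$ if there is no such $t$. Let $S_{\rm approx}$ be the number of these phases.

\begin{theorem}\label{thm:cw}
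Under GIC, \meta{} with the specification of Section~\ref{sec:cwspec} satisfies
\[
\Ex[\mathrm{Reg}^{\rm C}]\ \lesssim\ \log K\,\log^3T\ \sum_iK^{2/3}(\zeta_{i+1}-\zeta_i)^{2/3}.
\]
The right side is $\tilde O\big(\min\{S_{\rm approx}^{1/3}K^{2/3}T^{2/3},\ V_T^{1/4}K^{1/2}T^{3/4}+K^{2/3}T^{2/3}\}\big)$.
\end{theorem}

These are the rates of \citet[Section 4.2]{SA24}. For this theorem only, we adjust one term of their threshold (Remark~\ref{rmk:threshold}).

\section{The Algorithm}\label{sec:alg}

We restate \meta{} with its parameters for the Borda problem. Its only inputs are $K$ and $T$. It runs in \emph{episodes}, and $r$ denotes the first round of the current episode.

\subsection{Base Algorithm -- Sampling and Eviction}

\paragraph{Estimating Scores.}
Round $t$ has a set $\cA_t$ of \emph{active} arms and an exploration rate $\eta_t$. The arms $i_t,j_t$ are drawn independently from $q_t\doteq(1-\eta_t)\mathrm{Unif}(\cA_t)+\eta_t\mathrm{Unif}([K])$, and
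\[
\hat b_t(a)\doteq\frac{\mathbf 1\{i_t=a\}\,O_t}{K\,q_t(a)\,q_t(j_t)} .
\]
The rates come from the profile $\gamma_0\doteq1$, $\gamma_k\doteq\min\{1,(K/k)^{1/3}\}$. It is nonincreasing, and for $n\ge1$
\begin{equation}\label{eq:gamma}
\textstyle\sum_{k=0}^{n-1}\gamma_k\le1+\frac32f(n)\le3f(n).
\end{equation}

\paragraph{Evicting Arms.}
Put $\lambda\doteq(C/3)\ln T$, so that $\lambda\ge10\ln T>6$, and
\[
F(I)\doteq\max\Big\{f(|I|-1),\ \sqrt{\textstyle\sum_{t\in I}K/\eta_t}+\max_{t\in I}K/\eta_t\Big\}.
\]
An interval $I$ of rounds played in the episode is a \emph{witness against} $a$ if there is an arm $a'$ such that $a$ and $a'$ are both active throughout $I$ and
\[
\hat b_I(a')-\hat b_I(a)\ge3\lambda F(I).
\]
For $r\le s\le t$, define the \emph{survivors}
\[
\cS(s,t)\doteq\{a\in[K]:\text{no subinterval of }[s,t)\text{ is a witness against }a\}.
\]
This set grows with $s$ and shrinks with $t$. The global arm set of \citet{SA24} is $\cS(r,t)$.

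\subsection{Meta-Algorithm -- Episodes and Replays}

Let $\cM\doteq\{2,4,\dots,2^{\lceil\log_2T\rceil}\}$. An episode first draws independent coins $B_{s,m}\sim\mathrm{Ber}(p_{s,m})$ for $r<s\le T$ and $m\in\cM$, where
\begin{equation}\label{eq:p}
p_{s,m}\doteq m^{-1/3}(s-r)^{-2/3},\qquad\text{so that}\qquad p_{s,m}\,f(s-r)=f(m)/m .
\end{equation}
It then calls $\bosse(r,\infty)$. When that call returns, the next episode begins. Everything stops after round $T$.

All calls share the clock $t$ and an arm set $\cA$. The call $\bosse(s,m)$ sets $\cA\leftarrow[K]$ and repeats:
\begin{enumerate}[nosep]
\item Play round $t$ with $\cA_t=\cA$ and $\eta_t=\gamma_{t-s}$. Then set $t\leftarrow t+1$.
\item Set $\cA\leftarrow\cA\cap\cS(s,t)$.
\item If $B_{t,m'}=1$ for some $m'$, call the \emph{replay} $\bosse(t,m')$ with the largest such $m'$.
\item Return if $\cS(r,t)=\emptyset$ or $t>s+m$.
\end{enumerate}

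\subsection{Condorcet Specification}\label{sec:cwspec}

Replace $K$ by $K^2$ in $f$, $\gamma$ and $F$. For each $w\in[K]$ let $\hat b^w_t(a)\doteq\mathbf 1\{i_t=a,j_t=w\}O_t/(q_t(a)q_t(w))$. An interval is a witness if it is one for some $\hat b^w$.

\begin{remark}\label{rmk:threshold}
In this specification \citet{SA24} keep $\max_t K/\eta_t$ as the last term of $F$. We use $\max_t K^2/\eta_t$, because $\hat b^w_t(a)$ can be of order $K^2/\eta_t$ for an active arm.
\end{remark}

\section{A Non-Recursive View of the Regret Analysis}

\paragraph{Replays as Windows.}
Each successful coin marks a window $[s,s+m]$. Apart from two rounds per window, the active set is $\cS(s,t)$, where $s$ starts the latest window containing $t$ (Lemma~\ref{lem:unroll}). After this the recursion plays no part.

\paragraph{Overcounting Instead of Partitioning.}
Earlier analyses sum gaps relative to a reference arm. These can be negative, so each round is attributed to exactly one replay, and this is what the classification of replays is for. We sum the gaps $\delta_t(a)\ge0$. We may then charge a window for a whole interval of rounds, including those in which another replay was in control. Once a window is cut off where the next one of equal length starts, each round is charged only $O(\log T)$ times.

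\paragraph{Detection as Counting.}
Call a possible window \emph{heavy} for an arm if running it would evict that arm. (The formal definition involves only the true gaps.) A doubling search bounds the regret of any arm by $\Phi$ plus a weighted count of its heavy windows (Lemma~\ref{lem:cover}). If the arm survives, all the corresponding coins have failed, so their probabilities have a small sum. By \eqref{eq:p}, this sum controls the weighted count.

\section{Conclusion and Future Questions}

The optimal adaptive Borda bound follows from six short lemmas and one summation. We have not revisited the lower bounds of \citet{SA24} or their extensions to general reference weights. It is natural to ask whether overcounting also shortens the analysis of replay algorithms in contextual and Lipschitz bandits, and which logarithmic factors adaptivity really costs.

\appendix

\section{Regret Analysis Preliminaries}\label{app:prelim}

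If $T\le K$, the regret is at most $T\le f(T)\le\Phi([T])$. So assume $K<T$, and fix an episode $E$ with first round $r$.

\subsection{Unrolling the Recursion}

The \emph{windows} of the episode are $[r,\infty)$ and the intervals $[s,s+m]$ with $B_{s,m}=1$. For $t\ge r$, let $\sigma_t$ be the latest start of a window containing $t$. It depends only on $r$ and the coins. Call $t$ \emph{ordinary} if no window starts at $t$ or ends at $t-1$.

\begin{lemma}\label{lem:unroll}
Every $t\in E$ has $\eta_t=\gamma_{t-\sigma_t}$ and $\cA_t\supseteq\cS(\sigma_t,t)$. If $t$ is ordinary, then $\cA_t=\cS(\sigma_t,t)$ and $\cS(r,t)\neq\emptyset$.
\end{lemma}

\begin{proof}
Each round is played by the latest call that has not returned. A call plays only inside its window, and it returns early only when the episode ends. So round $t$ is played by the call started at $\sigma_t$, which gives $\eta_t$.

For the rest, induct on $t$. If a window starts at $t$, then $\cA_t=[K]$. Otherwise Step~2 and the induction hypothesis give $\cA_t=\cA_{t-1}\cap\cS(\sigma_{t-1},t)=\cS(\sigma_{t-1},t)$. Here $\sigma_{t-1}\ge\sigma_t$, with equality if $t$ is ordinary. Moreover the call playing round $t$ has just passed Step~4, so $\cS(r,t)\ne\emptyset$.
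\end{proof}

\subsection{A Covering Inequality}

For an arm $a$ and an interval $I\subseteq[T]$, define the \emph{heavy pairs}
\[
\cH(a,I)\doteq\big\{(s,m)\in I\times\cM:\ s>\min I,\ \ \delta_{[s,s+m]\cap I\cap Q(s)}(a)>16\lambda f(m)\big\}.
\]
This set is not random.

\begin{lemma}\label{lem:cover}
$\displaystyle\delta_I(a)\le96\lambda\,\Phi(I)+64\lambda\sum_{(s,m)\in\cH(a,I)}f(m)/m$.
\end{lemma}

\begin{proof}
We treat each nonempty $J=Q\cap I$ separately. Write $g\doteq16\lambda f$ and $x(U)\doteq\delta_{U\cap J}(a)$. Start at $u=\min J$, and try $m=2,4,8,\dots$ until
\[
x([u+m/2,\,u+m))>g(m).
\]
Whenever the search reaches a value $m$, the earlier failures and $x(\{u\})\le1\le g(1)$ give
\begin{equation}\label{eq:doubling}
x([u,\,u+m/2))\le g(1)+g(2)+g(4)+\dots+g(m/2)\le\frac{g(m)}{2^{2/3}-1}\le2g(m).
\end{equation}

Suppose the search stops at $m$. Then $u+m/2\in J$, and so $m\in\cM$. For each of the $m/2$ rounds $s\in(u,u+m/2]$, the interval $[s,s+m]$ contains $[u+m/2,u+m)$, so $(s,m)$ is heavy. Pay for \eqref{eq:doubling} by charging $4g(m)/m$ to each of these pairs, and search again from $u+m/2$. No pair is charged twice.

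Since $u$ increases within $J$, some search never stops. For that search, \eqref{eq:doubling} with $2|J|\le m<4|J|$ bounds the rest of $J$ by $2g(4|J|)\le6g(|J|)$.
\end{proof}

\subsection{The Good Event}

\begin{lemma}\label{lem:good}
Given the history before $E$, the following all hold with probability at least $1-8T^{-7}$.
\begin{enumerate}[label=\textup{(G\arabic*)},nosep,leftmargin=*]
\item If $a$ is active throughout an interval $I\subseteq E$, then $|\hat b_I(a)-b_I(a)|\le\lambda F(I)$.
\item For all $m\in\cM$ and $n\in[T]$, at most $6(n/m)^{1/3}+\lambda$ rounds $s\in(r,r+n)$ have $B_{s,m}=1$.
\item For all arms $a$ and intervals $I\subseteq[r,T]$: if $B_{s,m}=0$ on all of $\cH(a,I)$, then $\sum_{\cH(a,I)}p_{s,m}\le\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(G1) Condition also on the coins. This fixes $\eta_t=\gamma_{t-\sigma_t}$, which we extend to all $t\in[r,T]$, and hence fixes $F$. Fix $a$ and an interval $I\subseteq[r,T]$. The estimate $\hat b_t(a)$ has conditional mean $b_t(a)\le1$. If $a\in\cA_t$, it lies in $[0,K/\eta_t]$, because $q_t(a)\ge1/K$ and $q_t(j_t)\ge\eta_t/K$. Thus
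\[
X_t\doteq\mathbf 1\{t\in E,\ a\in\cA_t\}\,(\hat b_t(a)-b_t(a))/F(I),\qquad t\in I,
\]
are martingale differences with $|X_t|\le1$. Their conditional variances are at most the constants $K/(\eta_tF(I)^2)$, whose sum is at most $1$. As $e^x\le1+x+x^2$ on $[-1,1]$, we get $\Ex\exp(\pm\sum_{t\in I} X_t)\le e$. By Markov's inequality, $|\sum_{t\in I}X_t|>\lambda$ has probability at most $2e^{1-\lambda}$.

(G2) The count $Z$ is a sum of independent Bernoulli variables with $\Ex Z\le3(n/m)^{1/3}$. So $\Ex e^Z\le e^{2\Ex Z}$, and the bound fails with probability at most $e^{-\lambda}$.

(G3) If $\sum p_{s,m}>\lambda$, all the coins are zero with probability $\prod(1-p_{s,m})\le e^{-\lambda}$.

Each item has at most $T^3$ instances, and $(2e+2)T^3e^{-\lambda}\le8T^{-7}$.
\end{proof}

\section{Dynamic Regret Analysis for the Borda Criterion}\label{app:borda}

There are at most $T$ episodes, so (G1)--(G3) hold in all of them except with probability $8T^{-6}$. The exception contributes at most $8T^{-5}\le1$ to
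\[
\Ex[\mathrm{Reg}^{\rm B}]=\Ex\sum_{t=1}^T\rho_t,\qquad\text{where }\rho_t\doteq\sum_aq_t(a)\delta_t(a)\in[0,1].
\]
From now on we assume (G1)--(G3) and bound $\sum_t\rho_t$ deterministically.

\subsection{Safe Arms Are Not Evicted}

\begin{lemma}\label{lem:safe}
If $[s,t)\subseteq Q\cap E$, then $a_Q\in\cS(s,t)$. Consequently $\sum_E\Phi(E)\le2\Phi([T])$.
\end{lemma}

\begin{proof}
We have $F(I)\ge\max\{f(|I|-1),f(1)\}\ge f(|I|)/2$. So by (G1), a witness $I$ against $a$ has
\[
\delta_I(a)\ge b_I(a')-b_I(a)\ge\lambda F(I)>3f(|I|).
\]
By \eqref{eq:safe}, this is impossible for $a=a_Q$ and $I\subseteq Q$. Hence an episode that ends in a restart is not contained in one phase. Each phase therefore meets at most two episodes.
\end{proof}

\subsection{Bounding the Regret of Surviving Arms}

\begin{lemma}\label{lem:compare}
Let $I=[s,t]\subseteq E$ be an initial segment of a window, and let $a,a'\in\cS(s,t)$. Then
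\[
\delta_I(a)\le\delta_I(a')+11\lambda f(|I|).
\]
In particular, if $I$ lies in one phase, then $\delta_I(a)\le12\lambda f(|I|)$.
\end{lemma}

\begin{proof}
Let $n=|I|$. If $n\le K$, then $\delta_I(a)\le n\le f(n)$. Otherwise let $I'=[s,t)$. Each $u\in I'$ has $\sigma_u\ge s$, so Lemma~\ref{lem:unroll} gives $a,a'\in\cA_u$ and $\eta_u\ge(K/n)^{1/3}$. Hence $F(I')\le f(n)+K^{2/3}n^{1/3}\le2f(n)$. Since $I'$ is not a witness against $a$, (G1) gives
\[
\delta_{I'}(a)-\delta_{I'}(a')=b_{I'}(a')-b_{I'}(a)\le5\lambda F(I')\le10\lambda f(n).
\]
Round $t$ adds at most $1$. For the last claim take $a'=a_Q$, using Lemma~\ref{lem:safe} and \eqref{eq:safe}.
\end{proof}

\begin{lemma}\label{lem:survivor}
If $I=[u,t]\subseteq E$ and $a\in\cS(u,t)$, then $\delta_I(a)\le96\lambda\,\Phi(I)+64\lambda^2f(t-r)$.
\end{lemma}

\begin{proof}
Suppose $B_{s,m}=1$ with $s\in(u,t]$. Then $J=[s,s+m]\cap I\cap Q(s)$ is an initial segment of a window, it lies in one phase, and $a\in\cS(s,\max J)$. By Lemma~\ref{lem:compare}, $\delta_J(a)\le12\lambda f(m+1)\le16\lambda f(m)$, so $(s,m)$ is not heavy. Thus (G3) applies, and \eqref{eq:p} gives
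\[
\sum_{\cH(a,I)}f(m)/m=\sum_{\cH(a,I)}p_{s,m}f(s-r)\le\lambda f(t-r).
\]
Substitute this into Lemma~\ref{lem:cover}.
\end{proof}

\subsection{Summing Over Windows (Proof of Theorem~\ref{thm:borda})}\label{app:sum}

Let $t^\circ$ be the last round of $E$ with $\cS(r,t^\circ)\ne\emptyset$, and pick $a_E\in\cS(r,t^\circ)$. Then $a_E\in\cS(s,t)$ whenever $r\le s\le t\le t^\circ$.

Below, $W$ ranges over the windows that start in $E$. Write $s_W$ for the start of $W$ and $n_W\doteq|W\cap E|$. Sort the windows into classes by length, with $[r,\infty)$ in a class of its own. There are at most $1+|\cM|\le\lambda$ classes. Let $U_W$ be the part of $W\cap[r,t^\circ]$ that precedes the start of the next window of the same class, if there is one. Within a class, the intervals $U_W$ are disjoint.

\paragraph{Charging Rounds to Windows.}
At most two rounds per window are not ordinary. Let $t\in E$ be ordinary, so that $t\le t^\circ$ by Lemma~\ref{lem:unroll}, and take a window $W\ni t$ with $s_W=\sigma_t$. Then $t\in U_W$: a window of the same length starting in $(s_W,t]$ would contain $t$, against the choice of $\sigma_t$. By Lemma~\ref{lem:unroll},
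\[
\rho_t\le\gamma_{t-s_W}+\frac1{|\cS(s_W,t)|}\sum_{a\in\cS(s_W,t)}\delta_t(a).
\]
The right side is nonnegative, so we may sum it over \emph{all} $W$ and \emph{all} $t\in U_W$.

Fix $W$. Each arm belongs to $\cS(s_W,t)$ for $t$ in an initial segment of $U_W$, and its total gap on that segment is at most
\[
D_W\doteq\max\{\delta_{[s_W,t]}(a):\ t\in U_W,\ a\in\cS(s_W,t)\}\qquad(\max\emptyset\doteq0).
\]
On the $k$-th longest of these $K$ segments we have $|\cS(s_W,t)|\ge k$, so the corresponding arm contributes at most $D_W/k$. Adding \eqref{eq:gamma} and the cost $2\le2f(n_W)$ of the rounds that are not ordinary,
\begin{equation}\label{eq:master}
\sum_{t\in E}\rho_t\le\sum_W\big(5f(n_W)+(1+\ln K)D_W\big).
\end{equation}

\paragraph{Adding Up the Charges.}
Let $n=|E|$. A window $W=[s,s+m]$ has $n_W\le\min\{2m,n\}$, so $f(n_W)\le\min\{(2m/n)^{1/3},1\}f(n)$. By (G2), these values sum to at most $(6\cdot2^{1/3}+\lambda)f(n)$ over its class. The window $[r,\infty)$ adds $f(n)$. Therefore
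\begin{equation}\label{eq:windows}
\sum_Wf(n_W)\lesssim\lambda^2f(n)\le\lambda^2\Phi(E).
\end{equation}
Lemma~\ref{lem:compare} with $a'=a_E$ gives $D_W\le\delta_{U_W}(a_E)+11\lambda f(n_W)$. Each round lies in at most $\lambda$ of the sets $U_W$, so by Lemma~\ref{lem:survivor}
\[
\sum_W\delta_{U_W}(a_E)\le\lambda\,\delta_{[r,t^\circ]}(a_E)\lesssim\lambda^3\Phi(E).
\]
With \eqref{eq:master} and \eqref{eq:windows}, this gives $\sum_{t\in E}\rho_t\lesssim\lambda^3\log K\cdot\Phi(E)$. Summing over episodes with Lemma~\ref{lem:safe} proves Theorem~\ref{thm:borda}. \qed

\subsection{Total Variation Rates (Proof of Corollary~\ref{cor:tv})}\label{app:tv}

Concavity gives $\Phi([T])\le\tilde L^{1/3}f(T)$.

For the second bound, take a phase $Q=[\tau_i,\tau_{i+1})$ other than the last. Let $n=|Q|$, and let $v_Q$ be the sum of the terms of $V_T$ with $t\in(\tau_i,\tau_{i+1}]$. An arm with gap $0$ at round $\tau_i$ has significant regret on a subinterval of $[\tau_i,\tau_{i+1}]$. So its gap reaches $f(k)/(k+1)\ge f(n)/(2n)$ there, for some $1\le k\le n$. A gap moves by at most twice the variation, so $v_Q\ge f(n)/(4n)$. Hence $f(n)^4=Kn^2f(n)\le4Kv_Qn^3$. H\"older's inequality now gives $\Phi([T])\le(4KV_T)^{1/4}T^{3/4}+f(T)$. \qed

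\section{Dynamic Regret Analysis for the Condorcet Criterion}\label{app:cw}

We prove Theorem~\ref{thm:cw}. Now $f$, $\gamma$ and $F$ have $K^2$ in place of $K$, and $Q$ ranges over the approximate winner phases. As before we may assume $K^2<T$.

\paragraph{Reducing to Nonnegative Gaps.}
Each phase has an arm $a_Q$ with $\delta^w_t(a_Q)\le\gamma_{t-\min Q}$ for all $t\in Q$ and all $w$. By \eqref{eq:gamma}, it satisfies \eqref{eq:safe} for every $\delta^w$. For $t\in Q$, redefine $\delta_t\doteq\delta_t^{a_Q}$. Since $P_t(a^*_t,a_Q)\ge\frac12$,
\[
P_t(a_t^*,a)-\tfrac12=\delta^a_t(a_Q)+\tfrac12-P_t(a,a_Q)\le\gamma_{t-\min Q}+\delta_t(a).
\]
So $\Ex[\mathrm{Reg}^{\rm C}]\le3\Phi([T])+\Ex\sum_t\rho_t$, where $\rho_t$ and $\cH$ now use the new gaps.

\paragraph{Reusing the Lemmas.}
Lemma~\ref{lem:unroll} is unchanged, and Lemma~\ref{lem:cover} used only $\delta_t(a)\in[0,1]$. The estimate $\hat b^w_t(a)$ has conditional mean $P_t(a,w)$ and lies in $[0,K^2/\eta_t]$ when $a$ is active. So Lemma~\ref{lem:good} holds with (G1) for every $w$, which still makes at most $K^2T^2\le T^3$ instances.

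The proofs of Lemmas~\ref{lem:safe} and~\ref{lem:compare} then apply to each $\delta^w$, with $K^2$ in place of $K$. In particular, the one-phase claim of Lemma~\ref{lem:compare} holds for $\delta$. This is the only part that Lemma~\ref{lem:survivor} uses, so Lemma~\ref{lem:survivor} holds as well. Inequalities \eqref{eq:master} and \eqref{eq:windows} do not use Lemma~\ref{lem:compare} and remain valid. Only $\sum_WD_W$ needs a new bound.

\paragraph{Windows That Cross a Phase Boundary.}
Call a window \emph{crossing} if it meets more than one phase. If $W$ is not crossing, then $D_W\le12\lambda f(n_W)$ by Lemma~\ref{lem:compare}. If it is, then Lemma~\ref{lem:survivor} and subadditivity give
\[
D_W\lesssim\lambda\Phi(U_W)+\lambda^2f(n_W)+\lambda^2f(s_W-r).
\]
Within a class the $U_W$ are disjoint, so a phase meets at most two of them without containing them. Hence $\sum_W\Phi(U_W)\le\sum_Wf(n_W)+2\lambda\Phi(E)$. By \eqref{eq:windows},
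\[
\sum_WD_W\lesssim\lambda^3\Phi(E)+\lambda^2Y_E,\qquad Y_E\doteq\sum_{W\text{ crossing}}f(s_W-r).
\]
We bound $\sum_EY_E$ in expectation, without conditioning on the good event. The window $[r,\infty)$ contributes $0$. A window $[s,s+m]$ is crossing only if $m\ge k\doteq\max Q(s)+1-s$. Its coin belongs to the episode containing round $s-1$. Given the play up to that round, this coin is still $\mathrm{Ber}(p_{s,m})$. So \eqref{eq:p} gives
\[
\Ex\sum_EY_E\le\sum_Q\sum_{k=1}^{|Q|}\ \sum_{m\in\cM,\,m\ge k}\frac{f(m)}m\le\sum_Q\sum_{k=1}^{|Q|}\frac{5f(k)}k\le8\Phi([T]).
\]
With \eqref{eq:master} and Lemma~\ref{lem:safe}, this proves the first bound of Theorem~\ref{thm:cw}.

\paragraph{Rates.}
Concavity gives $\Phi([T])\le S_{\rm approx}^{1/3}f(T)$. For a phase $[\zeta_i,\zeta_{i+1})$ of length $n$ other than the last, some gap $\delta^w_t(a^*_{\zeta_i})$ rises from $0$ at round $\zeta_i$ to more than $(K^2/n)^{1/3}=f(n)/n$ by round $\zeta_{i+1}$. So Appendix~\ref{app:tv} applies with $K^2$ in place of $K$. \qed

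\section{Additional Related Work}\label{app:related}

\paragraph{Ideas Taken From Earlier Work.}
The algorithm, the regret rates, the reduction of Condorcet regret to the gaps $\delta^{a_Q}_t$, and the argument of Appendix~\ref{app:tv} are those of \citet{SA24}. They build on \citet{SK22}, to whom we owe safe arms, the fact that a restart certifies a significant shift, the comparison with an arm that survives the episode, and the harmonic sum. The principle that some well-timed replay exposes a bad arm is also in that paper, and Lemma~\ref{lem:cover} is a deterministic, dyadic form of its bad-segment construction. Applying a detection bound to each replay, as in Appendix~\ref{app:cw}, follows \citet{BS23} and \citet{SA24}. Randomly scheduled re-exploration is used by \citet{AGO19} and \citet{Chen19}. The proof of (G1) is the usual computation behind the inequality of \citet{Fr75}.

Our contribution is the charging argument of Appendix~\ref{app:sum}, together with the formulations in Lemmas~\ref{lem:unroll} and~\ref{lem:cover}.

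\paragraph{Other Analyses of Replays.}
The classification of replays by ancestry also appears in \citet{SA23} and \citet{SK23}, and bad segments are used by \citet{NGV25}. Families of intervals with logarithmic overlap are familiar from \citet{DGS15} and \citet{WL21}, where they are built into the algorithm. Here they arise only in the analysis, by truncating windows. \citet{Zh26} uses dyadic subroutines to obtain near-optimal switching regret in adversarial multi-armed bandits without knowing the number of switches. That result concerns direct loss feedback and a different benchmark.

\end{document}
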